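\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Bootstrap independence test for functional linear models\\ at exponentially small levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the functional linear model $Y=\ip{\Theta}{X}+b+\varepsilon$, with $X$ in a separable Hilbert space, $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)=\sigma^2$. The naive and wild bootstrap tests of $H_0:\Theta=0$ based on the norm of the sample cross-covariance are known to be valid at a fixed level $\alpha$. We propose a tuning-free modification of the statistic, equivalent to it at first order. If $(1+\|X\|)(1+|\varepsilon|)$ has a finite moment of order $q\ge2$, its bootstrap $p$-value satisfies $P(p_n\le\alpha)/\alpha\to1$ under $H_0$, uniformly over $\alpha\ge\exp(-Cn^{1-2/q})$. For bounded data the range is $\alpha\ge\exp(-o(n))$. The covariance operator only needs to be nonzero. Under the same moment condition, no test with the same local power attains a larger range. The unmodified tests can fail just beyond $\exp(-n^{1/3})$, even for bounded data.
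\end{abstract}

\section{Introduction}

A basic question in functional regression is whether a random curve has any linear effect on a scalar response. Let $(\mathcal H,\ip{\cdot}{\cdot})$ be a separable Hilbert space, and let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d.\ sample from
\begin{equation}\label{model}
Y=\ip{\Theta}{X}+b+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2\in(0,\infty).
\end{equation}
Here $E\|X\|^2<\infty$, and the covariance operator $\Gamma$ of $X$ is not zero. The error may depend on $X$, so permutation tests need not be exact. We test $H_0:\Theta=0$. A component of $\Theta$ in the kernel of $\Gamma$ only changes the intercept, so the detectable alternatives are those with $\Gamma\Theta\ne0$.

Cardot, Ferraty, Mas, and Sarda (2003) based their tests on the sample cross-covariance, whose centered form is
\[T_n=\frac1n\sum_{i=1}^n(X_i-\overline X)(Y_i-\overline Y).\]
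Gonz\'alez-Manteiga, Gonz\'alez-Rodr\'iguez, Mart\'inez-Calvo, and Garc\'ia-Portugu\'es (2012, Theorems 3 and 4) proved that the naive and the wild bootstrap are consistent for $\sqrt nT_n$ when $E\|X\|^4<\infty$. The resulting tests based on $\|T_n\|$ need no choice of dimension, and they have size $\alpha+o(1)$. Later work includes the minimax adaptive tests of Hilgert, Mas, and Verzelen (2013) and the bootstrap max-test of Lin and Lin (2021). Zhilova (2020) and Chakraborty and Das (2026) bound the error of bootstrap approximations for Euclidean and Hilbert norms by powers of $n^{-1}$.

Such absolute bounds say nothing about levels below the error term. When many curves are screened, one needs the \emph{ratio} of the size to $\alpha$ to tend to one. For a scalar mean with $q\in(2,3]$ moments, Jing, Shao, and Wang (2003) obtain this for $\log(1/\alpha)=o(n^{1-2/q})$. Because of skewness, further moments do not take the $t$-test beyond the scale $n^{1/3}$. The same scale appears for Hotelling's statistic (Liu and Shao (2013)), for quadratic forms (Fang, Liu, and Shao (2021)), and for bootstrapped smooth functions of means (Robinson and Skovgaard (1998)). It also appears in recent work on high-dimensional maxima (Wu, Guo, and Zhou (2026); see also Chernozhukov and Chetverikov (2026)). For the scalar bootstrap-$t$, Fan, Hall, and Yao (2007) reach $o(n^{1/2})$. For self-normalized degenerate $U$-statistics, which are close to squared Hilbert norms, Ge, Sang, and Shao (2025) give logarithmic asymptotics.

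The aim of this work is to extend the bootstrap theorem of Gonz\'alez-Manteiga et al.\ (2012) to the largest possible range of levels. We construct a statistic that is equivalent at first order to the studentized $\|T_n\|$. Its bootstrap $p$-value satisfies, under $H_0$,
\[\sup_{\exp(-Cn^{1-2/q})\le\alpha\le1}\left|\frac{P(p_n\le\alpha)}{\alpha}-1\right|\longrightarrow0
\quad\text{if}\quad E\big[(1+\|X\|)^q(1+|\varepsilon|)^q\big]<\infty,\]
for every $q\ge2$ and $C>0$. For $q=2$ this is validity at fixed levels under $E\|X\|^2<\infty$ alone. For $q>3$ it passes the scale $n^{1/3}$, and the exponent tends to one as $q$ grows. Neither a density nor a simple leading eigenvalue is required. The probability is unconditional, so it includes samples with outlying curves, which may be far more likely than $\alpha$.

The statistic is a penalized version of the dual empirical likelihood of Owen (1990) and Mykland (1995). A different penalty was used by Lahiri and Mukhopadhyay (2012). In finite dimension, the good tail behavior of likelihood-type statistics is known from Kitamura (2001), Robinson, Ronchetti, and Young (2003), and Camponovo and Otsu (2018). Our change of measure is the product used in dual likelihood and in testing by betting (Waudby-Smith and Ramdas (2024)). The difficulty here is that the null law is not pivotal. It depends on infinitely many unknown eigenvalues, and its far tail is sensitive to errors in them much smaller than $n^{-1/2}$.

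Section 2 introduces the test and proves the main result, Theorem \ref{main}. Section 3 shows that the unmodified tests do not have this property and that the range is optimal. Section 4 contains some closing comments.

\section{Asymptotic theory and bootstrap}

\subsection{Some background on sums in Hilbert spaces}

We write $h^{\otimes2}=\ip{h}{\cdot}h$, and $\Gamma_V$ for the covariance operator of a random element $V$. The standard normal density is $\phi$. The constant $C$ may change from line to line, and inequalities are meant for large $n$.

Let $x=x_n\to\infty$. A sequence of sums of independent centered elements of a separable Hilbert space is called \emph{fine} if the summands are bounded in norm by a deterministic $o(1/x)$ and the covariance operators of the sums have bounded trace.

\begin{lem}\label{conc}
Let $V$ be a sum of independent centered elements, each of norm at most $a$.
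\begin{enumerate}
\item If $V$ is fine and $\limsup\|\Gamma_V\|<v$, then for every $M$ we have $P(\|V\|\ge t)\le Ce^{-t^2/(2v)}$ for $0\le t\le Mx$.
\item If $\delta\to0$ and $a+\tr\Gamma_V=O(\delta^2/x^2)$, then $P(\|V\|>\sqrt\delta)\le e^{-2x^2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Theorem 1.1 of Klein and Rio (2005), applied to a countable dense subset of the unit ball, gives
\[P\big(\|V\|\ge\sqrt{\tr\Gamma_V}+t\big)\le\exp\left(-\frac{t^2}{2\|\Gamma_V\|+4a\sqrt{\tr\Gamma_V}+3at}\right),\qquad t>0.\]
In item 1 the denominator is $2\|\Gamma_V\|+o(1)$. In item 2 take $t=\sqrt\delta/2$; the denominator is then $O(\delta^2/x^2)$.
\end{proof}

We also need a local limit theorem at scale $1/x$. The Fourier part of its proof follows Stone (1965).

\begin{lem}\label{local}
Let $(U,V)$ be a fine sum in $\R\times\mathcal K$, where $\mathcal K$ is a separable Hilbert space, and let $\operatorname{Var}U\to1$.
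\begin{enumerate}
\item If $\limsup\|\Gamma_V\|<v$, then for every $M$
\[xP\big(xU\in[z,z+1],\ \|V\|\ge t\big)\le Ce^{-t^2/(2v)},\qquad z\in\R,\quad 0\le t\le Mx.\]
\item Suppose that $\Gamma_{(U,V)}$ converges in trace norm to the covariance of a centered Gaussian $(U_0,V_0)$, and fix $s\in\R$. Then, on every set $[-T,T]\times\mathcal K$, the measures $\nu_n=xP\big((x(U+s),V)\in\cdot\big)$ converge weakly to $\phi(s)\,dz\otimes P(V_0\in\cdot\,|\,U_0=-s)$.
\end{enumerate}
\end{lem}
\begin{proof}
Split the summands into $m\ge2$ blocks, each contributing at least $1/(2m)$ to $\operatorname{Var}U$. The Lyapunov ratio of each block of $U$ is $o(1/x)$. By the Berry--Esseen theorem, its sum falls in any interval of length $1/x$ with probability at most $C_m/x$. Let $V^{(j)}$ be $V$ without the $j$th block. Since $\sum_jV^{(j)}=(m-1)V$, conditioning on the summands outside each block gives
\begin{equation}\label{block}
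xP\big(xU\in[z,z+1],\ \|V\|\ge t\big)\le C_m\sum_{j=1}^mP\big(\|V^{(j)}\|\ge(1-1/m)t\big).
\end{equation}
Item 1 follows from Lemma \ref{conc} with $m$ large and fixed.

For item 2, let $\varphi_0(z)=z^{-2}(\sin^2z+\sin^2\pi z)$ and $\varphi(z)=\varphi_0(z)e^{i\tau z}$, $\tau\in\R$. Then $\varphi_0>0$, and the Fourier transform $\hat\varphi$ is continuous with compact support. For $w\in\mathcal K$,
\[\int\varphi(z)e^{i\ip{w}{v}}\nu_n(dz,dv)=\frac1{2\pi}\int\hat\varphi(t/x)e^{its}Ee^{itU+i\ip{w}{V}}\,dt.\]
For $|t|\le Cx$ the summands of $tU+\ip{w}{V}$ are uniformly $o(1)$. Hence the last expectation has modulus at most $\exp\{-\operatorname{Var}(tU+\ip{w}{V})/4\}\le Ce^{-t^2/10}$. By the CLT and dominated convergence, the right-hand side tends to $(\int\varphi)\,\phi(s)E(e^{i\ip{w}{V_0}}|U_0=-s)$.

Thus the finite-dimensional projections of the finite measures $\varphi_0\nu_n$ converge. Let $\pi_r$ delete the first $r$ coordinates in an orthonormal basis of $\mathcal K$. By \eqref{block} with $m=2$ and Chebyshev's inequality, $\varphi_0\nu_n$ gives mass at most $CE\|\pi_rV\|^2/t^2$ to $\{\|\pi_rv\|\ge t\}$. This vanishes as $n\to\infty$ and then $r\to\infty$. So $\varphi_0\nu_n$ converges weakly, and we may divide by $\varphi_0$ on $[-T,T]$.
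\end{proof}

\subsection{A modified linear independence test}

Let $\Gamma_n=n^{-1}\sum_i(X_i-\overline X)^{\otimes2}$, $\hat\lambda=\|\Gamma_n\|$ and $\sigma_n^2=n^{-1}\sum_i(Y_i-\overline Y)^2$. If $\hat\lambda\sigma_n=0$, set $p_n=1$. Otherwise put
\[z_i=\frac{X_i-\overline X}{\sqrt{n\hat\lambda}},\qquad A=\sum_iz_i^{\otimes2},\qquad \xi_i=\frac{Y_i-\overline Y}{\sigma_n}\,z_i,\qquad S_n=\sum_i\xi_i=\frac{\sqrt nT_n}{\sigma_n\sqrt{\hat\lambda}}.\]
Note that $\sum_iz_i=0$, and that $A=\Gamma_n/\hat\lambda$ has eigenvalues $1=a_1\ge a_2\ge\dots$. Let $\psi(t)=\log(1+\min(t,1))$ for $t>-1$, and $\psi(t)=-\infty$ otherwise. Define
\[\rho(\theta)=\tfrac12\ip{\theta}{(\Id-A)\theta},\qquad \ell_n(\theta)=\sum_i\psi(\ip{\theta}{\xi_i})-\rho(\theta).\]
The test statistic and its $p$-value are
\begin{equation}\label{stat}
R_n=\max\Big\{r\ge0:\ \max_{\|\theta\|\le2r}\ell_n(\theta)\ge r^2/2\Big\},\qquad
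p_n=P^*\Big(\Big\|\sum_iz_i\varepsilon_i^*\Big\|\ge R_n\Big),
\end{equation}
where the multipliers $\varepsilon_i^*$ are i.i.d.\ standard normal and $P^*$ is conditional on the data. The reference law $\mathcal N(0,A)$ is, up to scale, the one suggested in Section 2.3 of Gonz\'alez-Manteiga et al.\ (2012).

The inner maximum in \eqref{stat} is attained in the span of the $z_i$. As a function of $r$ it is concave, bounded, and zero at $r=0$. So the set in braces is the interval $[0,R_n]$. If $c$ denotes the upper $\alpha$-quantile of the bootstrap norm, $0<\alpha<1$, then
\begin{equation}\label{reject}
p_n\le\alpha\iff R_n\ge c\iff\max_{\|\theta\|\le2c}\ell_n(\theta)\ge c^2/2.
\end{equation}
Projection on the first eigenvector and Gaussian concentration give
\begin{equation}\label{crit}
(1-o(1))\sqrt{2\log(1/\alpha)}\le c\le\sqrt{2\log(1/\alpha)}+\sqrt{\tr A}\qquad(\alpha\to0).
\end{equation}

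\begin{rem}
The penalty $\rho$ turns the curvature of the dual likelihood, which is close to $A$, into the identity. This produces the norm of $S_n$, and no operator has to be inverted. At the same time, $\rho$ vanishes along the leading eigenvector of $A$, the direction in which very large values of the norm occur. There the likelihood is left intact.
\end{rem}

The $p$-value is invariant under translations and rescalings of $X$ and of $Y$. From now on we therefore take $EX=0$, $b=0$, $\sigma=1$ and $\|\Gamma\|=1$. The eigenvalues of $\Gamma$ are $1=\lambda_1=\dots=\lambda_d>\lambda_{d+1}\ge\dots$, completed with zeros if necessary. Let $u_\Gamma$ be a leading unit eigenvector, and let $G\sim\mathcal N(0,\Gamma)$.

The law of $X$ is fixed, but the conditional law of $\varepsilon$ may depend on $n$. Put $\zeta=(1+\|X\|)(1+|\varepsilon|)$. Our only further assumption is that, for a sequence $L_n\ge1$,
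\begin{equation}\tag{L}\label{L}
L_n\,E\big(\zeta^2;\ \zeta^2>\eta n/L_n\big)\longrightarrow0\qquad\text{for every }\eta>0.
\end{equation}
Since $\zeta\ge1$, this forces $L_n=o(n)$. The condition is inherited by smaller sequences, and for $L_n=1$ it is Lindeberg's condition.

\subsection{First-order asymptotic theory}

The next theorem shows that the modification costs no power at first order. We denote the slope by $\Theta_n$, and $\Theta$ is a fixed element of $\mathcal H$.

\begin{thm}\label{first}
Assume \eqref{model} and \eqref{L}.
\begin{enumerate}
\item If $\|\Theta_n\|=O(\sqrt{L_n/n})$, then $R_n=(1+o_P(1))\|S_n\|$.
\item If $\Theta_n=\Theta/\sqrt n$, then $p_n$ converges in law to $\overline F(\|G+\Gamma\Theta\|)$, where $\overline F(t)=P(\|G\|\ge t)$.
\item If $L_n\to\infty$ and $\Theta_n=\sqrt{2L_n/n}\,\Theta$, then $P(p_n\le e^{-L_n})$ tends to $1$ if $\|\Gamma\Theta\|>1$, and to $0$ if $\|\Gamma\Theta\|<1$.
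\item If $\Theta_n=s_n\Theta/\sqrt n$ with $\Gamma\Theta\neq0$, $s_n\to\infty$ and $s_n=O(\sqrt n)$, then $p_n\to0$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
By the SLLN, $\Gamma_n$ and $A$ tend to $\Gamma$ in trace norm. Moreover,
\[\sqrt nT_n=\sqrt n\Gamma_n\Theta_n+n^{-1/2}\sum_iX_i\varepsilon_i+o_P(1).\]
The second term has covariance $\Gamma$, so it is tight, and it converges in law to $G$ by Lindeberg's theorem.

Condition \eqref{L} gives $\max_i\zeta_i=o_P(\sqrt{n/L_n})$. In item 1 it follows that $\max_i|Y_i-\overline Y-\varepsilon_i|=o_P(1)$. The weak law of large numbers then gives $\sigma_n\to1$ and $\sum_i\xi_i^{\otimes2}\to\Gamma$ in probability. Also $\max_i\|\xi_i\|=o_P(L_n^{-1/2})$ and $\|S_n\|=O_P(\sqrt{L_n})$. By Taylor's formula,
\[\ell_n(\theta)=\ip{\theta}{S_n}-(1+o_P(1))\|\theta\|^2/2\qquad\text{uniformly for }\|\theta\|\le4\|S_n\|.\]
So, with probability tending to one, the inequality in \eqref{stat} holds at $r=(1-\eta)\|S_n\|$ and fails at $r=(1+\eta)\|S_n\|$, for any fixed $\eta\in(0,1)$. (If $S_n=0$, then $R_n=0$.) This proves item 1. Item 2 follows because $\overline F$ is continuous, and item 3 follows from \eqref{crit}.

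In item 4, $\|S_n\|$ is of exact order $s_n$ in probability. Since $\sum_i\|X_i\|^4=o_P(n^2)$, we have $\sum_i\|\xi_i\|^2=o_P(s_n^2)$. Thus $\ell_n(MS_n/\|S_n\|^2)\to M$ in probability for every $M>0$, and $R_n\to\infty$.
\end{proof}

\subsection{Bootstrap procedure at small levels}

Until Theorem \ref{main} we assume \eqref{L}, let $\alpha=\alpha_n\to0$ with $\alpha\ge e^{-L_n}$, and put
\[x=\sqrt{2\log(1/\alpha)},\qquad \Theta_n=\Theta/(x\sqrt n).\]
The null hypothesis is the case $\Theta=0$. We first reduce the problem to bounded errors (Lemma \ref{reduce}). We then bound the conditional tail for almost all designs (Lemma \ref{crude}) and evaluate it for typical ones (Lemma \ref{sharp}).

\paragraph{Truncation.} Choose $\delta\to0$ so slowly that $\beta=\delta\sqrt n/x\to\infty$ and
\begin{equation}\label{trunc}
x^2E(\zeta^2;\zeta>\beta)\le\delta^2\omega,\qquad\text{where }\omega=e^{-1/\delta}.
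\end{equation}
Let $J=\{i:\zeta_i>\beta\}$ and $k=|J|$. Since $nP(\zeta>\beta)\le\omega$,
\begin{equation}\label{poisson}
P(k\ge j)\le\omega^j/j!,\qquad P(k>\delta x^2)\le e^{-x^2}.
\end{equation}
Let $I=\{i:P(\zeta_i\le\beta|X_i)>0\}$ and $k_0=n-|I|$. Almost surely $I^c\subset J$, so $k_0\le k$.

Set $\varepsilon_i'=\varepsilon_i$ for $i\notin J$ and $\varepsilon_i'=0$ for $i\notin I$. For $i\in I\cap J$, draw $\varepsilon_i'$ afresh from the law of $\varepsilon_i$ given $X_i$ and $\zeta_i\le\beta$. Given the design $(X_1,\dots,X_n)$, the $\varepsilon_i'$ are independent of each other and of $J$. We write $P_X$ for probability given the design. Put $w_i=1+\|X_i\|$ and
\[\mu_i=E(\varepsilon_i'|X_i),\qquad e_i=\varepsilon_i'-\mu_i,\qquad v_i=E(e_i^2|X_i),\qquad m_i=\mu_i+\ip{\Theta_n}{X_i}1_{\{i\in I\}}.\]
Thus $Y_i=e_i+m_i$ for $i\notin J$, and $e_i=m_i=v_i=0$ for $i\notin I$.

Conditioning on $|\varepsilon_i|$ being small cannot increase its second moment, so $v_i+\mu_i^2\le1$. Write $E_i(\cdot)=E(\,\cdot\,;\zeta_i>\beta\,|X_i)$. Then $\mu_i(1-E_i1)=-E_i\varepsilon_i$ and $v_i+\mu_i^2\ge1-E_i\varepsilon_i^2$. Hence
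\begin{equation}\label{bias}
w_i|\mu_i|\le E_i\zeta_i,\qquad w_i^2(1-v_i)\le E_i\zeta_i^2.
\end{equation}
For $i\in I$ we also have $|m_i-\mu_i|=o(1)$ and $w_i(1+|e_i|+|m_i|)\le4\beta$. The effect of truncation is measured by
\[B=1+\frac x{\sqrt n}\sum_iw_i|\mu_i|+\frac{x^2}n\sum_i(1-v_i).\]
By \eqref{trunc} and \eqref{bias}, $B-1$ is a sum of i.i.d.\ terms in $[0,2\delta]$ with total mean at most $2\delta\omega$. So $B\to1$ in probability, and $Ee^{aB}=O(1)$ for every fixed $a$.

\paragraph{Designs.} A design is \emph{admissible} if $k_0\le\delta x^2$ and the averages
\[\frac1n\sum_{i\in I}X_i,\qquad\frac1n\sum_{i\in I}X_i^{\otimes2},\qquad\frac1n\sum_{i\in I}\|X_i\|^2,\qquad\frac1n\sum_i(1-v_i)\]
are within $\sqrt\delta$ of their means, in Hilbert--Schmidt norm for operators. These means tend to $0$, $\Gamma$, $\tr\Gamma$ and $0$. As $\beta^2/n=\delta^2/x^2$, Lemma \ref{conc} and \eqref{poisson} show that the design is admissible with probability $1-O(\alpha^2)$. From here on, constants and $o(1)$ terms are deterministic and uniform over the designs considered.

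Let $\overline X_I$ be the mean over $I$. Then
\[\Gamma_n\succeq\frac1n\sum_{i\in I}(X_i-\overline X_I)^{\otimes2}+\frac{|I|}n(\overline X_I-\overline X)^{\otimes2}.\]
For an admissible design this gives $\hat\lambda\ge1-o(1)$ and $\|\overline X\|^2\le C\hat\lambda$. Consequently
\begin{equation}\label{design}
\|z_i\|\le\frac{Cw_i}{\sqrt n},\qquad\sum_{i\in I}\|z_i\|^2\le C,\qquad x\sum_i|m_i|\,\|z_i\|\le CB,\qquad c=(1+o(1))x.
\end{equation}
The last relation follows from \eqref{crit}, because $\|z_i\|\le1$ implies $\tr A\le C+k_0$.

An admissible design is \emph{regular} if $n^{-1}\sum_iw_i^2(1-v_i)\le\delta$. In that case $n^{-1}\sum_{i\notin I}w_i^2\le\delta$, so $\Gamma_n\to\Gamma$ in norm and $\tr\Gamma_n\to\tr\Gamma$. For nonnegative operators this implies convergence in trace norm. Hence, for regular designs, $\Gamma_n$, $A$ and $\sum_iv_iz_i^{\otimes2}$ all tend to $\Gamma$ in trace norm.

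\paragraph{Change of measure.} Fix an admissible design and let $S=\sum_ie_iz_i$. Let $\cE$ be the event that $\|S\|\le3x/2$ and that
\[\frac1n\sum_ie_i,\qquad\frac1n\sum_i(e_i^2-v_i),\qquad\sum_ie_iz_i^{\otimes2},\qquad\sum_i(e_i^2-v_i)z_i^{\otimes2}\]
all have norm at most $\sqrt\delta$. By Lemma \ref{conc}, $P_X(\cE^c)\le e^{-1.1x^2}$.

For $\|\theta\|\le3x$ write $t_i=\ip{\theta}{z_i}$. Then $\sum_it_i=0$ and $\sum_it_i^2\le\|\theta\|^2$, and $|t_i|(1+|e_i|+|m_i|)\le C\delta$ for $i\in I$. With $0/0=0$, define
\begin{align*}
K(\theta)&=\sum_i\log(1+t_ie_i),& V(\theta)&=\nabla K(\theta)=\sum_i\frac{e_iz_i}{1+t_ie_i},\\
g(\theta)&=\sum_i\frac{t_i^2e_i}{1+t_ie_i},& N(\theta)&=\Big(\frac{g(\theta)}{\|\theta\|},\ \frac xn\sum_i(e_i-t_iv_i)\Big)\in\R^2.
\end{align*}
The vector $N$ will account for the estimated intercept.

On $\cE$ we have $\nabla^2g=2\sum_ie_i(1+t_ie_i)^{-3}z_i^{\otimes2}=o(1)$, while $g$ and $\nabla g$ vanish at $0$. So the first coordinate of $N$ has Lipschitz constant $o(1)$. The second has Lipschitz constant at most $x/\sqrt n$. Thus, on $\cE$ and uniformly on the ball of radius $3x$,
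\begin{equation}\label{smooth}
-\nabla^2K=\sum_iv_iz_i^{\otimes2}+o(1),\qquad\|V\|\le Cx,\qquad\operatorname{Lip}(N)=o(1),\qquad\|N\|=o(x).
\end{equation}

Since the $e_i$ are centered, $e^{K(\theta)}=\prod_i(1+t_ie_i)$ is a probability density with respect to $P_X$. Denote the resulting law by $Q_\theta$ and its expectation by $E_\theta$. Under $Q_\theta$ the $e_i$ remain independent, with $E_\theta\{e_i/(1+t_ie_i)\}=0$ and $E_\theta e_i=t_iv_i$. Hence $V(\theta)$ and $N(\theta)$ are \emph{exactly} centered. Their summands are $O(\delta/x)$, so they are fine sums under $Q_\theta$, with
\begin{equation}\label{tilt}
\Gamma_{V(\theta)}=\sum_i(1+O(\delta))v_iz_i^{\otimes2},\qquad E_\theta\|N(\theta)\|^2\le C\delta^2.
\end{equation}

For a constant $C_0$, a sequence $\tau_n\to0$ and $h\in\mathcal H$, let
\[\Lambda^\pm(h)=\sup_{\|\theta\|\le r_\pm}\Big\{K(\theta)+\frac{\ip{\theta}{h}}x-(1\mp\tau_n)\rho(\theta)\pm C_0\|N(\theta)\|^2\Big\},\qquad r_+=3x,\quad r_-=\frac{7x}4.\]
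Given the design, these variables and $\cE$ are independent of $J$. Put $h_n=x\sum_im_iz_i$, so that $\|h_n\|\le CB$.

\begin{lem}\label{reduce}
One can choose $C_0$ and $\tau_n$ so that, for admissible designs and on $\cE\cap\{k\le\delta x^2\}$,
\begin{enumerate}
\item $p_n\le\alpha$ implies $\Lambda^+(h_n)\ge c^2/2-C_0(k+\delta B)$;
\item if $k=0$, then $\Lambda^-(h_n)\ge c^2/2+C_0\delta B$ implies $p_n\le\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $n^{-1}\sum_im_i^2=o(1)$ and $n^{-1}\sum_{i\in J}e_i^2\le Ck\beta^2/n=o(1)$. Keeping only the terms with $i\notin J$ gives $\sigma_n^2\ge1-\tau_n$ for a suitable $\tau_n\to0$. If $k=0$, then also $\sigma_n^2\le1+\tau_n$.

Let $\widetilde Y$ be the mean of the $Y_i$ with $i\notin J$. From $(n-k)(\overline Y-\widetilde Y)=\sum_{i\in J}(Y_i-\overline Y)$ and the Cauchy--Schwarz inequality, $|\overline Y-\widetilde Y|\le2\sigma_n\sqrt{k/n}$. Furthermore,
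\[\widetilde Y^2\le C\Big(\overline e^{\,2}+\frac kn+\frac1n\sum_i|m_i|\Big).\]
Since $\sum_it_iv_i=-\sum_it_i(1-v_i)$, the Cauchy--Schwarz inequality also gives $x^2\overline e^{\,2}\le2\|N(\theta)\|^2+C\delta^2B$. Together with \eqref{design} and $x/\sqrt n\le\delta$, these bounds show that, whenever $\|\theta\|\le2c/\sigma_n$ (a radius at most $3x$),
\begin{equation}\label{mean}
\|\theta\|^2\overline Y^2\le C\big(\|N(\theta)\|^2+k+\delta B\big).
\end{equation}

For such $\theta$, use $\sum_it_i=0$ to write
\[\ell_n(\sigma_n\theta)=\sum_i\big\{\psi(t_i(Y_i-\overline Y))+t_i\overline Y\big\}-\sigma_n^2\rho(\theta).\]
For $i\notin J$, the tangent to the concave function $\psi$ at $t_ie_i$ gives
\begin{equation}\label{tangent}
\psi(t_i(Y_i-\overline Y))+t_i\overline Y\le\log(1+t_ie_i)+\frac{t_im_i}{1+t_ie_i}+\overline Y\frac{t_i^2e_i}{1+t_ie_i}.
\end{equation}
For $i\in J$ the left side is at most $\log2+|t_i\overline Y|$, and the right side is at least $-C\delta(1+|t_i\overline Y|)$. So \eqref{tangent} holds for these $i$ after adding $2+t_i^2\overline Y^2$ on the right.

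The right sides of \eqref{tangent} add up to $K(\theta)+\ip{\theta}{h_n}/x+O(\delta B)+\overline Yg(\theta)$, and $|\overline Yg(\theta)|\le\|\theta\|^2\overline Y^2+\|N(\theta)\|^2$. Item 1 now follows from \eqref{reject} and \eqref{mean}.

If $k=0$, then $\overline Y=o(1)$ and all arguments of $\psi$ are $O(\delta)$. The two sides of \eqref{tangent} then differ by at most $Ct_i^2(m_i-\overline Y)^2$. These differences add up to at most $C(\delta B+\|\theta\|^2\overline Y^2)$. Since $r_-\le2c/\sigma_n$, item 2 follows in the same way.
\end{proof}

Outlying curves can change the leading eigenspace of $A$ completely. The next lemma limits their effect. Let $r_j=\min\{x,(1-a_j)^{-1/2}\}$, so that $r_1=x$ and $r_j\ge1$.

\begin{lem}\label{crude}
For every admissible design and every $D\ge0$,
\[P_X\big(\Lambda^+(0)\ge c^2/2-D,\ \cE\big)\le C^{1+k_0}\sqrt{k_0!}\;x^2e^D\alpha.\]
\end{lem}
\begin{proof}
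Let $\mathcal F$ be spanned by the eigenvectors of $A$ with $a_j>1/10$, and let $f=\dim\mathcal F$. A double prime denotes projection on $\mathcal F^\perp$. By \eqref{design}, $A$ is the sum of an operator of bounded trace and one of rank at most $k_0$. Hence $1\le f\le C+k_0$.

Suppose that the event occurs, and let $\vartheta$ attain the supremum to within $1$. Round the first $f$ coordinates of $\vartheta$ in the eigenbasis of $A$ toward zero to integers, and set the others to zero. This gives a lattice point $\theta\in\mathcal F$ with $\|\theta\|\le3x$ and $\rho(\vartheta)\ge\rho(\theta)+0.45\|\vartheta''\|^2$. Write $V=V(\theta)$. By concavity,
\[K(\vartheta)\le K(\theta)+\sqrt f\,\|V\|+\ip{V''}{\vartheta''}\le K(\theta)+\tfrac1{10}\|V\|^2+\tfrac52f+\|V''\|^2+\tfrac14\|\vartheta''\|^2.\]
By \eqref{smooth}, $\|N(\vartheta)\|^2\le2\|N(\theta)\|^2+o(1)(f+\|\vartheta''\|^2)$. Therefore
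\[K(\theta)\ge c^2/2-D+\rho(\theta)/2-Cf-\|\Xi\|^2,\qquad \Xi=\big(V/\sqrt{10},\ V'',\ \sqrt{2C_0}\,N(\theta)\big).\]

For a fixed lattice point $\theta$, the sum $\Xi$ is fine under $Q_\theta$, with $\|\Gamma_\Xi\|\le1/5+o(1)$. Also $\|\Xi\|\le Cx$ on $\cE$. Lemma \ref{conc} with $v=1/4$ gives $E_\theta(e^{\|\Xi\|^2};\cE)\le C$. Using $dP_X=e^{-K(\theta)}dQ_\theta$ and summing over lattice points, the probability in the statement is at most
\[C^fe^{D-c^2/2}\sum_\theta e^{-\rho(\theta)/2}\le C^fe^{D-c^2/2}\prod_{j\le f}r_j.\]

On the other hand, the projection of $\mathcal N(0,A)$ on $\mathcal F$ has density at least
\[(2\pi)^{-f/2}\exp\Big\{-\|y\|^2/2-5\sum_{j\le f}(1-a_j)y_j^2\Big\}.\]
Integrate it over the set where $|y_j|\le r_j/(2\sqrt f)$ for $j\ge2$ and $\|y\|\ge c$, starting with $y_1$. Since $\int_t^\infty e^{-y^2/2}dy\ge e^{-t^2/2}/(1+t)$ for $t\ge0$, we get
\[\alpha\ge(Cf)^{-f/2}x^{-2}e^{-c^2/2}\prod_{j\le f}r_j.\]
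It remains to note that $(Cf)^{f/2}\le C_1^{1+k_0}\sqrt{k_0!}$ for a constant $C_1$.
\end{proof}

For a regular design, let $\mathcal V$ be spanned by the first $d$ eigenvectors of $A$, let $\Pi$ be the projection on $\mathcal V$, and let $\Pi^\perp=\Id-\Pi$. Since $\lambda_{d+1}<1$, $\Pi$ converges in norm to the corresponding projection for $\Gamma$. Let $du$ be surface measure on the unit sphere of $\mathcal V$ (counting measure if $d=1$), and put
\[\mathcal I(a)=\int e^{-a\rho(xu)}du,\qquad\mathcal M(h)=\frac1{\mathcal I(1)}\int e^{\ip{u}{h}-\rho(xu)}du.\]
The weight $e^{-\rho(xu)}$ records how a multiple leading eigenvalue splits in the sample. It need not converge.

\begin{lem}\label{sharp}
Uniformly over regular designs, bounded $h$ and $|D|\le2\log x$,
\[P_X\big(\Lambda^\pm(h)\ge c^2/2-D,\ \cE\big)=(1+o(1))\,\alpha\,e^D\mathcal M(h).\]
\end{lem}
\begin{proof}
Denote the event by $\Omega$, and put $y=\sqrt{c^2-2D}\sim x$. Fix $\nu>1$ with $\nu^2\lambda_{d+1}<1$. Let $\kappa=(2\pi)^{-d/2}\prod_{j>d}(1-\lambda_j)^{-1/2}$. It suffices to prove
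\begin{equation}\label{goal}
\alpha\sim\kappa x^{d-2}e^{-c^2/2}\mathcal I(1),\qquad P_X(\Omega)\sim\kappa x^{d-2}e^{-y^2/2}\mathcal I(1)\mathcal M(h).
\end{equation}
The first relation is a uniform version of the tail formula of Zolotarev (1961).

\emph{Step 1: the Gaussian tail.} For fixed $a>0$ we have $\mathcal I(a)\asymp\prod_{j\le d}(r_j/x)$. For the lower bound, integrate over $|u_j|\le r_j/(x\sqrt d)$, $j\ge2$. For the upper bound, cover the sphere by the sets $\{|u_l|\ge d^{-1/2}\}$. On each, bound the $l$th factor of the integrand by $Cr_l/x$ and integrate in the other coordinates. It follows that
\begin{equation}\label{double}
x^{1-d}/C\le\mathcal I(1)\le C,\qquad \mathcal I(a)\le C_a\mathcal I(1),\qquad \int_{\rho(xu)>T}e^{-3\rho(xu)/4}du\le Ce^{-T/4}\mathcal I(1).
\end{equation}
In particular, $\mathcal I(1+o(1))\sim\mathcal I(1)$.

Let $G_n\sim\mathcal N(0,A)$. Since $a_d\to1$, polar coordinates give
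\[P(\|\Pi G_n\|\ge t)\sim(2\pi)^{-d/2}\int_t^\infty r^{d-1}e^{-r^2/2}\,\mathcal I\big((1+o(1))r^2/x^2\big)\,dr.\]
This is equivalent to $(2\pi)^{-d/2}x^{d-2}e^{-t^2/2}\mathcal I(1)$ when $t\sim x$. It is at most $C_\eta$ times that expression when $\eta x\le t\le2x$.

The variable $W=\|\Pi^\perp G_n\|^2$ is independent of $\Pi G_n$. It satisfies $Ee^{\nu^2W/2}\le C$ and $Ee^{W/2}\to(2\pi)^{d/2}\kappa$. Choose $\eta>0$ with $\nu^2(1-\eta^2)>1$. The event $W>c^2-\eta^2x^2$ is then negligible by Markov's inequality. On its complement take $t^2=c^2-W$ and use the uniform integrability of $e^{W/2}$. This proves the first relation in \eqref{goal}.

\emph{Step 2: localization.} Let $\ell=K-\rho$. On $\cE$, \eqref{smooth} gives $\nabla^2\ell=-\Id+o(1)$, and $\nabla\ell(0)=S$. So $\ell$ has a unique maximizer $\hat\theta=S+o(x)$ in the interior of the ball of radius $3x$, and $\Lambda^\pm(h)=\|S\|^2/2+o(x^2)$. Thus $\|S\|\ge(1-o(1))x$ on $\Omega$.

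Let $\chi$ be a fixed continuous radial probability density in dimension $d$, supported in the unit ball. Then
\begin{equation}\label{unity}
P_X(\Omega)=\int_{\mathcal V}E_X\big[1_\Omega\,\chi(\Pi\hat\theta-\theta)\big]\,d\theta.
\end{equation}
Fix $\eta>0$. If $\Omega$ occurs and $|\|\Pi S\|-x|>\eta x$, then $\|\Pi S+\nu\Pi^\perp S\|\ge(1+\eta')x$ for some $\eta'>0$ depending only on $\eta$ and $\nu$. This sum is fine, and its covariance has norm at most one. By Lemma \ref{conc}, the probability of this event is negligible compared with the right-hand side of \eqref{goal}, which is $e^{-(1+o(1))x^2/2}$. We may therefore restrict \eqref{unity} to the shell $|\|\theta\|-x|\le\eta_nx$, provided that $\eta_n\to0$ slowly enough.

\emph{Step 3: expansion.} Fix $\theta=ru$ in the shell, with $\|u\|=1$. Write $V$, $N$ and $\rho$ for their values at $\theta$. We have $\nabla\ell(\theta)=V-(\Id-A)\theta$ and $\|(\Id-A)\theta\|^2\le2(1-a_d)\rho=o(1)\rho$. Hence, on $\cE$,
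\begin{equation}\label{argmax}
\|\hat\theta-\theta-V\|^2\le o(1)(\|V\|^2+\rho).
\end{equation}
By \eqref{smooth}, the function maximized in $\Lambda^\pm(h)$, evaluated at $\theta+\Delta$, differs from
\[\ell(\theta)+\ip{u}{h}+\ip{V}{\Delta}-\|\Delta\|^2/2\]
by at most $o(1)(1+\rho+\|\Delta\|^2)+2C_0\|N\|^2$. The choice $\Delta=V$ is allowed, because $\theta+V=S+o(x)$ has norm below $r_-$. Therefore
\begin{equation}\label{expand}
\big|\Lambda^\pm(h)-\ell(\theta)-\ip{u}{h}-\|V\|^2/2\big|\le o(1)(1+\rho+\|V\|^2)+2C_0\|N\|^2.
\end{equation}

Define
\[U=\frac{\ell(\theta)-E_\theta\ell(\theta)}x,\qquad s=\frac{E_\theta\ell(\theta)-y^2/2}x,\qquad Z=\ell(\theta)-y^2/2=x(U+s).\]
Under $Q_\theta$ the sum $(U,V,N)$ is fine. Comparing $\log(1+t)$ with $t/(1+t)$ shows that $\operatorname{Var}(U-\ip{u}{V})\to0$, so $\operatorname{Var}U\to1$. Moreover,
\begin{align*}
E_\theta\ell(\theta)&=\sum_iE_X\{(1+t_ie_i)\log(1+t_ie_i)\}-\rho=(1+o(1))r^2/2,\\
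\partial_rE_\theta\ell(\theta)&=r^{-1}\sum_iE_X\{t_ie_i\log(1+t_ie_i)\}-2\rho/r=(1+o(1))r.
\end{align*}
So $(s,u)$ are coordinates on the shell, with $d\theta=(1+o(1))x^{d-1}ds\,du$. For $\eta_n\to0$ slowly enough, the range of $s$ eventually contains any bounded interval, uniformly in $u$. By the change of measure, the integrand in \eqref{unity} equals $x^{-1}e^{-y^2/2-\rho}F_n(s,u)$, where
\[F_n(s,u)=xE_\theta\big[e^{-Z}1_\Omega\,\chi(\Pi\hat\theta-\theta)\big].\]

\emph{Step 4: domination.} Let $\Xi=(\nu\Pi^\perp V,\ 2\sqrt{C_0}\,N,\ \eta_0U)$. By \eqref{tilt}, for a small fixed $\eta_0>0$ there is $a>0$ with $\limsup\|\Gamma_\Xi\|<1/(1+a)$. Also $\|\Xi\|\le Cx$ on $\cE$.

Where the integrand of $F_n$ is nonzero, \eqref{argmax} gives $\|\Pi V\|^2\le2+o(1)(\|V\|^2+\rho)$. Then \eqref{expand} gives
\[-Z\le\|\Xi\|^2/2+C+\rho/10.\]
In addition, $s^2\le C(Z^2+\|\Xi\|^2)$. Split according to $Z\in[j,j+1)$ and $\|\Xi\|^2/2\in[l,l+1)$, and apply item 1 of Lemma \ref{local}:
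\begin{equation}\label{dominate}
(1+s^2)F_n(s,u)\le C\sum_{l\ge0}e^{-(1+a)l}\sum_{j\ge-l-C-\rho/10}(1+j^2+l)e^{-j}\le Ce^{\rho/8}.
\end{equation}
The same series shows that, for bounded $\rho$, the contribution of $\{|Z|+\|\Xi\|>T\}$ to $F_n$ vanishes uniformly as $T\to\infty$.

\emph{Step 5: the limit.} Fix $s$, and take any sequence of directions $u$ with $\rho(xu)$ bounded. Passing to a subsequence, assume that $u\to u_0$ and $\ip{u}{h}\to h_0$. By \eqref{tilt}, the covariance of $(U,V,N)$ tends in trace norm to that of $(\ip{u_0}{G},G,0)$. The event $\cE^c$ can be ignored on $\{|Z|\le T\}$, since
\[xQ_\theta(\cE^c)\le x\big\{E_Xe^{2K(\theta)}\,P_X(\cE^c)\big\}^{1/2}\le xe^{r^2/2-0.55x^2}\to0.\]
Now apply item 2 of Lemma \ref{local}, together with \eqref{argmax}, \eqref{expand} and Step 4. The limit measure does not charge the boundary of $\{z\ge-h_0-\|v\|^2/2\}$. Integrating $e^{-z}$ over this set gives
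\[F_n(s,u)\to e^{h_0}F(s),\qquad F(s)=\phi(s)\,E\big[e^{\|G\|^2/2}\chi(\Pi_0G)\,\big|\,\ip{u_0}{G}=-s\big],\]
where $\Pi_0=\lim\Pi$. By rotation invariance, $F$ does not depend on $u_0$. Its integral is $E[e^{\|G\|^2/2}\chi(\Pi_0G)]=\kappa$.

Thus, for each $s$ and $T$, $F_n(s,u)-e^{\ip{u}{h}}F(s)\to0$ uniformly on $\{\rho(xu)\le T\}$. By \eqref{dominate} we may integrate this in $s$. Since $\rho(ru)=(1+o(1))\rho(xu)$, \eqref{double} and \eqref{dominate} show that the directions with $\rho(xu)>T$ make a relative contribution $O(e^{-T/4})$. Letting $T\to\infty$ proves the second relation in \eqref{goal}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume \eqref{model} and \eqref{L}.
\begin{enumerate}
\item Under $H_0$,
\[\sup_{e^{-L_n}\le\alpha\le1}\left|\frac{P(p_n\le\alpha)}\alpha-1\right|\longrightarrow0.\]
\item Suppose that $d=1$, $\alpha_n\to0$, $\alpha_n\ge e^{-L_n}$ and $\Theta_n=\Theta/\sqrt{2n\log(1/\alpha_n)}$. Then
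\[P(p_n\le\alpha_n)/\alpha_n\longrightarrow\cosh\ip{\Theta}{u_\Gamma}.\]
\end{enumerate}
\end{thm}
\begin{proof}
For item 1 it suffices to consider convergent sequences of levels. If the limit is positive, item 2 of Theorem \ref{first} applies, because $\overline F(\|G\|)$ is uniform. So in both items we may work in the setting of this subsection.

Let $\Psi=\alpha^{-1}P(p_n\le\alpha,\ \cE\,|\,X_1,\dots,X_n,J)$ if the design is admissible and $k\le\delta x^2$, and let $\Psi=0$ otherwise. The excluded events have probability $O(\alpha^2)$, so
\[P(p_n\le\alpha)/\alpha=E\Psi+O(\alpha).\]

We first find the limit of $\Psi$ in probability. Let $\mathcal J$ be the event $n^{-1}\sum_iw_i^2(1-v_i)>\delta$. By \eqref{trunc} and \eqref{bias},
\begin{equation}\label{irreg}
x^2\delta^{-1}E\{w_1^2(1-v_1)\}\le\delta\omega,
\end{equation}
so $P(\mathcal J)\to0$. Hence, with probability tending to one, the design is regular, $k=0$ and $B\le2$. Lemmas \ref{reduce} and \ref{sharp} then give $\Psi=\mathcal M(h_n)+o(1)$. On the same event,
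\[h_n=x\sum_i\mu_iz_i+\hat\lambda^{-1/2}\Gamma_n\Theta,\]
and the first term has norm at most $C(B-1)$. Thus $h_n\to\Gamma\Theta$ in probability. It follows that $\Psi$ converges in probability to $1$ in item 1, and to $\cosh\ip{\Theta}{u_\Gamma}$ in item 2.

It remains to show that the expectations converge. By Lemma \ref{reduce} and $\|h_n\|\le CB$, rejection implies $\Lambda^+(0)\ge c^2/2-D$ with $D=C(k+B)$. If the design is regular and $D\le2\log x$, Lemma \ref{sharp} gives $\Psi\le2e^D$. In all other cases we use Lemma \ref{crude}, noting that $x^2\le e^D$ when $D>2\log x$. Altogether,
\[\Psi\le\Upsilon+x^2\Upsilon1_{\mathcal J},\qquad\Upsilon=\sqrt{k!}\;e^{C(k+B)}.\]
By \eqref{poisson}, $E\{(k!)^{9/10}e^{ak}\}=O(1)$ for every $a$, and we know that $Ee^{aB}=O(1)$. H\"older's inequality gives $E\Upsilon^{3/2}=O(1)$, so $\Upsilon$ is uniformly integrable.

Finally, let $k'$ and $B'$ be $k$ and $B$ without the first observation. Then $\Upsilon\le\sqrt{(k'+1)!}\,e^{C(k'+B'+2)}$. This bound is independent of $X_1$ and has bounded expectation. By symmetry and \eqref{irreg},
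\[x^2E(\Upsilon1_{\mathcal J})\le x^2\delta^{-1}E\{w_1^2(1-v_1)\Upsilon\}\le C\delta\omega\longrightarrow0.\qedhere\]
\end{proof}

\begin{cor}\label{range}
Theorem \ref{main} applies in each of the following cases.
\begin{enumerate}
\item $\zeta^q$ is uniformly integrable for some $q\ge2$, and $L_n=O(n^{1-2/q})$. For a fixed law, the first requirement is just $E\zeta^q<\infty$.
\item $Ee^{a\zeta}$ is bounded for some $a>0$, and $L_n=o(n/\log^2n)$.
\item $\zeta$ is bounded, and $L_n=o(n)$.
\end{enumerate}
\end{cor}
\begin{proof}
In item 1, the left side of \eqref{L} is at most $\eta^{1-q/2}L_n^{q/2}n^{1-q/2}E(\zeta^q;\zeta^2>\eta n/L_n)$, which tends to zero. In item 2 it is at most $Cn\exp\{-(a/2)\sqrt{\eta n/L_n}\}\to0$. In item 3 it is eventually zero.
\end{proof}

\begin{rem}
For a fixed law the case $q=2$ always applies, because $E\zeta^2\le4E(1+\|X\|)^2$. Item 2 of the corollary covers Gaussian curves with sub-Gaussian errors. The limit in item 2 of Theorem \ref{main} is that of the two-sided $z$-test on the first principal component, with Gaussian errors and known parameters.
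\end{rem}

The test can be carried out as follows. No Monte Carlo step is needed, which matters at very small levels.

\begin{alg}[Gaussian Wild Bootstrap]\mbox{}
\begin{description}
\item[Step 1.] Compute the $z_i$, the $\xi_i$ and the eigenvalues $a_j$ of the Gram matrix $(\ip{z_i}{z_l})_{i,l}$.
\item[Step 2.] Find $R_n$ in \eqref{stat} by bisection. Each evaluation is a concave maximization in dimension less than $n$.
\item[Step 3.] Compute $p_n=P(\sum_ja_j\chi^2_{1,j}\ge R_n^2)$ by numerical inversion, where the $\chi^2_{1,j}$ are independent chi-square variables with one degree of freedom.
\end{description}
\end{alg}

\section{Proposed calibration vs.\ other tests}

We first show that a change of procedure is necessary. The naive bootstrap compares $\|T_n\|$ with $\|T_n^*-T_n\|$, where $T_n^*$ is computed from resampled pairs. The wild bootstrap compares it with $\|n^{-1}\sum_i(X_i-\overline X)(Y_i-\overline Y)\varepsilon_i^*\|$, where the multipliers are centered and have variance one. Let $p_n^\circ$ be the exact bootstrap $p$-value of either test. In the wild case, assume that the multipliers have a finite moment generating function near zero and that $|E\varepsilon_i^{*3}|<2$. This covers the Rademacher, Gaussian and Mammen laws.

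\begin{thm}\label{fail}
Let $\mathcal H=\R$. Let $X$ and $Y$ be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. If $L_n=o(n)$ and $L_n/(n\log^2n)^{1/3}\to\infty$, then
\[e^{L_n}P(p_n^\circ\le e^{-L_n})\to\infty,\qquad\text{whereas}\qquad e^{L_n}P(p_n\le e^{-L_n})\to1.\]
\end{thm}
\begin{proof}
The second limit is item 3 of Corollary \ref{range}. For the first we use the method of types (Cover and Thomas (2006), Section 11.1). On four points there are at most $(n+1)^4$ empirical laws. In sampling from $P$, each such law $Q'$ has probability between $(n+1)^{-4}e^{-n\KL(Q'\|P)}$ and $e^{-n\KL(Q'\|P)}$.

Let $\xi=XY$ and $\gamma=E\xi^3=9/4$. Put $m=|E\varepsilon_i^{*3}|$ for the wild bootstrap and $m=1$ for the naive one. Fix $a\in(1,3-m)$, and define $\tau>0$ by $L_n=n(\tau^2/2+a\gamma\tau^3/6)$. Then $\tau\to0$ and $n\tau^3/\log n\to\infty$.

The law $Q=(1-\tau\xi)P$ has the same marginals as $P$, and
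\[E_Q\xi=-\tau,\quad E_Q\xi^2=1-\gamma\tau,\quad E_Q\xi^3=\gamma+O(\tau),\quad\KL(Q\|P)=\frac{\tau^2}2+\frac{\gamma\tau^3}6+O(\tau^4).\]
Choose an empirical law $Q_n$ within $O(1/n)$ of $Q$. Since $a>1$, its probability multiplied by $e^{L_n}$ tends to infinity. For samples with this empirical law, $T_n=-\tau+O(1/n)$. As $a<3-m$, it suffices to show that for these samples
\begin{equation}\label{chern}
\log p_n^\circ\le-n\big\{\tau^2/2+(3-m)\gamma\tau^3/6+O(\tau^4)\big\}+O(\log n).
\end{equation}

For the wild bootstrap, the cumulant generating function of the unnormalized bootstrap sum at $\pm\tau$ is at most $n\{\tau^2(1-\gamma\tau)/2+m\gamma\tau^3/6+O(\tau^4)\}+O(1)$. Chernoff's bound gives \eqref{chern}.

For the naive bootstrap, let $Q'$ be the empirical law of a resample with $|T_n^*-T_n|\ge|T_n|$. We need a lower bound on $\KL(Q'\|Q_n)=\KL(Q'\|Q)+O(1/n)$, and we may assume $\KL(Q'\|Q)\le\tau^2$. By Pinsker's inequality, the means $s_1$ and $s_2$ of $X$ and $Y$ under $Q'$ are $O(\tau)$. For one choice of $s_0=\pm\tau$ we have $s_0E_{Q'}(\xi+\tau)\ge\tau^2-\tau|s_1s_2|-O(1/n)$. Apply the inequality $\KL(Q'\|Q)\ge E_{Q'}f-\log E_Qe^f$ to $f=s_0(\xi+\tau)+s_1X+s_2Y$. The three terms of $f$ are centered under $Q$, and the correlations between $\xi$, $X$ and $Y$ are $O(\tau)$. Expanding to third order gives
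\[\KL(Q'\|Q)\ge\frac{\tau^2}2+\frac{\gamma\tau^3}3+\frac{s_1^2+s_2^2}2-C\tau^2(|s_1|+|s_2|)-C\tau^4-\frac Cn.\]
The terms involving $s_1$ and $s_2$ add up to at least $-C^2\tau^4$. Summing over $Q'$ gives \eqref{chern}.
\end{proof}

Next we show that the range in item 1 of Corollary \ref{range} cannot be enlarged by any method. The argument is a contamination in the spirit of Bahadur and Savage (1956), arranged to keep the conditional variance constant.

\begin{thm}\label{lower}
Let $q\ge2$ and $L_n/n^{1-2/q}\to\infty$. Let $X$ be bounded, and let $\varepsilon$ be independent of $X$ with $E|\varepsilon|^q<\infty$. Let $P_{1,n}$ be model \eqref{model} with slope $\Theta/\sqrt{2nL_n}$. There are null models $P_{0,n}$ satisfying \eqref{model}, with the same law of $X$ and with $\zeta^q$ uniformly integrable, such that every test satisfies
\[P_{1,n}(\text{reject})\le(1+o(1))\,P_{0,n}(\text{reject}).\]
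In particular, at level $e^{-L_n}$ no test has both properties of Theorem \ref{main} for all sequences of models with $\zeta^q$ uniformly integrable.
\end{thm}
\begin{proof}
Write $m(X)=\ip{\Theta}{X}/\sqrt{2nL_n}$, so that $|m(X)|\le m_0=C/\sqrt{nL_n}$. Let $\pi_n=\eta_n/n$ with $\eta_n\to0$, and define $y(X)>0$ by
\[y(X)^2=\frac{m_0^2}{\pi_n^2}+\frac{1-\pi_n}{\pi_n}\big(m_0^2-m(X)^2\big).\]
Under $P_{0,n}$, let $Y=m(X)+\varepsilon$ with probability $1-\pi_n$. Otherwise let $Y=\pm y(X)$, with the sign drawn so that the conditional mean is $-(1-\pi_n)m(X)/\pi_n$. This is possible because $y(X)\ge m_0/\pi_n$. Then
\[E(Y|X)=0,\qquad E(Y^2|X)=(1-\pi_n)(1+m_0^2)+m_0^2/\pi_n.\]
So the conditional variance is constant and at least $1-\pi_n$. Moreover,
\[\pi_ny(X)^q\le C\eta_n^{1-q}\big(n^{1-2/q}/L_n\big)^{q/2}\longrightarrow0\]
if $\eta_n\to0$ slowly enough. Hence $\zeta^q$ is uniformly integrable.

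The laws of the samples satisfy $P_{0,n}^{\otimes n}\ge(1-\pi_n)^nP_{1,n}^{\otimes n}$, and $(1-\pi_n)^n\to1$. This proves the inequality. For the last claim, take $d=1$ and $\ip{\Theta}{u_\Gamma}\ne0$, so that $\cosh\ip{\Theta}{u_\Gamma}>1$.
\end{proof}

\section{Final comments}

The statistic $R_n$ keeps the local power of the cross-covariance test and, like it, requires no choice of dimension. Its bootstrap $p$-value has vanishing relative error for $\log(1/\alpha)=O(n^{1-2/q})$. This range is optimal over sequences of models with uniformly integrable $q$th moments. The naive and standard wild bootstrap tests can fail beyond $(n\log^2n)^{1/3}$, however many moments exist.

The constant conditional variance in \eqref{model} is used essentially, since it is what allows the reference law to be computed from the design alone. Heteroscedastic errors are not covered, and neither are statistics that standardize a growing number of principal components. The results are asymptotic. We have not derived a rate for the relative error or studied the finite-sample behavior by simulation.

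\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\item Camponovo, L. and Otsu, T. (2018). Relative error accurate statistic based on nonparametric likelihood. Discussion Paper 05/18, University of Surrey.
\item Cardot, H., Ferraty, F., Mas, A., and Sarda, P. (2003). Testing hypotheses in the functional linear model. \emph{Scand. J. Statist.} 30.
\item Chakraborty, N. and Das, S. (2026). Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463.
\item Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
\item Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
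\item Fan, J., Hall, P., and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102.
\item Fang, X., Liu, S.-H., and Shao, Q.-M. (2021). Cram\'er-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679.
\item Ge, L., Sang, H., and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate $U$-statistics. arXiv:2501.03915.
\item Gonz\'alez-Manteiga, W., Gonz\'alez-Rodr\'iguez, G., Mart\'inez-Calvo, A., and Garc\'ia-Portugu\'es, E. (2012). Bootstrap independence test for functional linear models. arXiv preprint.
\item Hilgert, N., Mas, A., and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.} 41.
\item Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.
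\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.
\item Lahiri, S. N. and Mukhopadhyay, S. (2012). A penalized empirical likelihood method in high dimensions. \emph{Ann. Statist.} 40.
\item Lin, Y. and Lin, Z. (2021). Hypothesis testing for functional linear models via bootstrapping. arXiv:2109.02309.
\item Liu, W. and Shao, Q.-M. (2013). A Cram\'er moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. \emph{Ann. Statist.} 41.
\item Mykland, P. A. (1995). Dual likelihood. \emph{Ann. Statist.} 23.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18.
\item Robinson, J., Ronchetti, E., and Young, G. A. (2003). Saddlepoint approximations and tests based on multivariate $M$-estimates. \emph{Ann. Statist.} 31.
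\item Robinson, J. and Skovgaard, I. M. (1998). Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. \emph{Ann. Statist.} 26.
\item Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86.
\item Wu, W., Guo, X., and Zhou, W.-X. (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
\item Zhilova, M. (2020). Nonclassical Berry--Esseen inequalities and accuracy of the bootstrap. \emph{Ann. Statist.} 48.
\item Zolotarev, V. M. (1961). Concerning a certain probability problem. \emph{Theory Probab. Appl.} 6.
\end{list}

\end{document}
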